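# Offline Ride-Hitching in UAV Travelling: The Cost of Beating Never Hitching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Duan and Lee compute in $O(n^2)$ time the earliest arrival of a slowly recharging unmanned aerial vehicle (UAV) that travels along a line and may hitch on $n$ trucks with known trips. We ask how far this running time can be improved. If the battery starts empty and the trucks are slower than the UAV, ignoring all trucks approximates the optimum within an explicit factor $\rho$. Our lower bounds hold for every fixed factor below $\rho$.

In the original model every ride is taken whole. There, beating $\rho$ needs algebraic computation trees of depth $\Omega(n\log n)$, and $O(n\log n)$ time suffices for the exact optimum.

We then let the UAV board and leave slower trucks in mid-trip. Beating $\rho$ becomes at least as hard as Hopcroft's point–line incidence problem on integer inputs, even if all truck speeds are nearly equal. We also compute the exact optimum in $O(n^{4/3}\,\mathrm{polylog}\,n)$ expected time on a real RAM. The exponent $4/3$ is therefore optimal unless integer Hopcroft's problem has a polynomially faster algorithm.

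**Keywords:** Ride-hitching · Lower bounds · Hopcroft's problem.

## 1 Introduction

A delivery drone can extend its range by resting on trucks that happen to drive its way. Li, Li, Duan and Lee [1] modelled this for a UAV that charges slowly and must reach the end of a road as early as possible. Their offline algorithm OptimalHitching examines every pair of trucks and takes $O(n^2)$ time [1, Theorem 2].

That algorithm uses each truck from its origin to its destination. Since a UAV can land on a moving vehicle (see [3]), it is natural to drop this restriction. Each truck then offers a continuum of rides, and the trucks may overtake one another $\Theta(n^2)$ times. This paper studies the time needed to plan a journey under both rules.

**Related works.** Two lines of research are relevant. *The first* concerns hitching. The closest work is [1], whose lower bound concerns competitive ratios rather than running time. Its authors also published a journal article [2], whose text we have not seen; our comparisons are with [1]. Ruan, Duan and Huang [3] optimize how far a UAV should ride a single vehicle. We know of no earlier running-time lower bound for the model of [1], and of no algorithm for sequences of partial rides in it. We borrow one idea from the proof of [1, Theorem 3]: a ride is placed where it can just be caught with an empty battery.

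*The second* supplies our tools. Apart from its battery test, the whole-ride recurrence is fragment chaining with a linear gap cost, for which Eppstein et al. [4] gave a near-linear algorithm. Theorem 1 is an adaptation in that spirit. Hopcroft's problem asks whether any of $n$ points lies on any of $n$ lines. It can be solved in $O(n^{4/3})$ time [6]. Erickson proved a matching bound for a restricted class of algorithms [7] and used the problem as a source of reductions [8]. Our main algorithm uses range counting [9], kinetic certificates [11] and optimization by sampling (see [12]). Its lazy updates resemble those of Boneh et al. [10], who maintain a piecewise linear function for dynamic time warping.

Our contributions are as follows. Proofs are in the appendices.

- For whole rides, we give an exact $O(n\log n)$-time algorithm (Theorem 1). For algebraic computation trees, we prove a matching unconditional lower bound for every fixed approximation factor below $\rho$ (Theorem 2).
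- For partial rides, we reduce integer Hopcroft's problem to approximation within any fixed factor below $\rho$ (Theorem 3). This gives a conditional lower bound with exponent $4/3$.
- For partial rides on trucks slower than the UAV, we compute the optimum in $O(n^{4/3}\,\mathrm{polylog}\,n)$ expected time on a real RAM. With $k$ distinct truck speeds, $O(kn\,\mathrm{polylog}\,n)$ also suffices (Theorem 4).

## 2 Problem Formulation

We use the model of [1], in units where the UAV's speed $v_0$ and its consumption rate $\beta$ both equal $1$. The UAV is at position $0$ at time $0$ with energy $P\ge0$ and must reach $a$. It charges at rate $\alpha\in(0,1)$ at all times, and its battery has no capacity limit.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $(t_i,o_i,d_i,v_i)$ | Departure time, origin, destination and speed of truck $i$, with $0\le o_i<d_i\le a$ |
| $\bar t_i=t_i+(d_i-o_i)/v_i$ | Arrival time of truck $i$ |
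| $\lambda$, $R$ | Distances flown and ridden so far |
| OPT | Earliest feasible arrival time at $a$ |

An *itinerary* is a finite sequence of flights, waits and rides. It is *feasible* if $\lambda\le P+\alpha t$ at every time $t$.

In the *whole-ride problem* of [1], a ride on truck $i$ runs from $o_i$ to $d_i$. In the *partial-ride problem* it may be any part of the truck's trip. For partial rides we always assume $v_i<1$.

An *$r$-approximation* outputs a number in $[\mathrm{OPT},\,r\cdot\mathrm{OPT}]$. Our benchmark is the following.

**Proposition 1.** *Let $P=0$ and let all speeds be at most $v<1$. In both problems, the arrival time $a/\alpha$ obtained by never hitching is at most $\rho\cdot\mathrm{OPT}$, where*
$$\rho=1+\frac{v(1-\alpha)}{\alpha}.$$

For $P=0$, this $\rho$ is also the limit of the online lower bound [1, Theorem 3] as $a\to\infty$. The speeds and rates in the numerical example of [1] give $\rho=4$.

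**Lemma 1.** *In the partial-ride problem, backward flights are unnecessary.*

For partial rides we therefore consider only forward itineraries. We draw them in the $(u,x)$-plane, where $x$ is the position and $u=t-x$ is the *delay*. Flights go straight up and waits go right. Truck $i$ is a segment of slope $v_i/(1-v_i)$. Since $x=\lambda+R$, feasibility reads
$$x\le\frac{P+\alpha u+R}{1-\alpha}.\tag{1}$$
Waits and rides preserve (1), and a flight satisfies (1) if its endpoint does.

## 3 Whole-Ride Problem and Algorithm Design

Let $f_i$ be the least flying distance with which truck $i$ can be boarded, and put $f_0=d_0=\bar t_0=0$. During a transfer the UAV may wait first and fly last, so the battery needs checking only at boarding. Hence
$$f_i=\min\{f_j+|o_i-d_j| : \bar t_j+|o_i-d_j|\le t_i\},\tag{2}$$
except that $f_i=\infty$ if this minimum exceeds $P+\alpha t_i$. Moreover,
$$\mathrm{OPT}=\min_j\max\Big\{\bar t_j+a-d_j,\ \frac{f_j+a-d_j-P}{\alpha}\Big\}.$$

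OptimalHitching in effect evaluates (2) pair by pair. A sweep over time avoids this.

**Theorem 1.** *The whole-ride problem can be solved exactly in $O(n\log n)$ time on a real RAM.*

## 4 Lower Bounds on Running Times

Both constructions have two parts. The first lets the UAV save slightly more flying exactly when the input contains a coincidence. The second consists of rides that can be caught only with that extra saving.

**Theorem 2.** *Fix $\alpha,v\in(0,1)$ and $1\le r<\rho$. Every algebraic computation tree that $r$-approximates the whole-ride problem has depth $\Omega(n\log n)$. This holds even if $P=0$, all trucks have speed $v$, and the input is sorted both by departure time and by origin.*

An *integer Hopcroft instance* consists of $n$ distinct points and $n$ lines in the plane. All coordinates and coefficients are integers of absolute value at most $M$, where $M\ge2$.

In our reduction each line becomes a truck. Each point becomes a *lane* of two trucks separated by a tiny gap, which a line through the point can bridge. The lanes have equal length and are staggered so that changing lanes never pays.

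**Theorem 3.** *Fix rationals $\alpha\in(0,1)$ and $0<v'<v<1$, and fix $1\le r<\rho$. From an integer Hopcroft instance one can construct, with $O(n+\log M)$ arithmetic operations, a partial-ride instance and a number $\theta$ with the following properties.*

1. *The instance has $P=0$ and $3n+O(\log M)$ trucks with speeds in $[v',v]$. Its data are rationals of $O(\log M)$ bits.*
2. *If some point lies on some line, then $\mathrm{OPT}\le\theta$. Otherwise $\mathrm{OPT}>r\theta$.*

The *integer Hopcroft hypothesis* says that for every $\varepsilon>0$ there is a $C$ such that no real-RAM algorithm solves the instances with $M\le n^C$ in $O(n^{4/3-\varepsilon})$ expected time. It is unproved, and it is formally stronger than the corresponding hypothesis for real inputs. Theorem 3 immediately gives the following.

**Corollary 1.** *Under the integer Hopcroft hypothesis, and with parameters as in Theorem 3, the partial-ride problem has no $r$-approximation with expected time $O(n^{4/3-\varepsilon})$ for any $\varepsilon>0$.*

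## 5 Partial-Ride Algorithm with Running Time Analysis

We sweep over the delay $u$. Section 5.1 identifies the information that must be kept, and Section 5.2 stores it implicitly.

### 5.1 Labels

Clip the truck segments to $u\ge0$ and discard those of zero length. Add rightward horizontal rays from $(0,0)$, from $(0,a)$, and from the right end of each segment. Moving along a ray is waiting. We call these $N\le2n+2$ objects *tracks*. Track $j$ lies on a line $x=y_j(u)$ of slope $g_j\ge0$.

A point is *reachable* if a feasible itinerary ends there; we allow positions beyond $a$. A track is *active* at $u$ if it has a reachable point of delay $u$.

Let $D(u,x)$ be the infimum of $\lambda$ over itineraries to $(u,x)$ that are feasible except possibly during a final flight. At reachable points the exception does not change the infimum. An itinerary can be extended by a flight, or cut short and followed by a wait. So all points below a reachable point are reachable, and
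$$D(u,x)\le D(u,y)+(x-y)^+.\tag{3}$$
In particular, both $D(u,x)$ and $x-D(u,x)$ are nondecreasing in $x$.

**Definition 1 (Label).** A *label* at delay $u$ is a pair $b=(j,c_b)$ such that a feasible itinerary reaches track $j$ at delay $u$ with $\lambda\le c_b$. Its *level* is $c_b$, its *position* is $y_b(u)=y_j(u)$, its *slope* is $g_b=g_j$, and its *saving* is $\sigma_b(u)=y_b(u)-c_b$. It is *exact* if $c_b=D(u,y_b(u))$. It *dominates* a label $e$ if $c_b\le c_e$, $\sigma_b\ge\sigma_e$ and $g_b\ge g_e$.

A label remains a label until its track ends. It gives the bound
$$D(u,x)\le\varphi_b(u,x):=c_b+(x-y_b(u))^+=\max\{c_b,\ x-\sigma_b(u)\}.$$

**Definition 2 (Complete).** Let $J$ be a set of active tracks. A finite set $G$ of labels on $J$ is *complete for $J$* at $u$ if:

- (C1) $D(u,x)=\min_{b\in G}\varphi_b(u,x)$ for all $x\ge0$;
- (C2) the exact label of every track in $J$ is dominated by a member of $G$.

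Under (C1) the infimum defining $D$ is attained, so every active track has an exact label. Also, the largest distance that can be ridden by delay $u$ is $\max_{b\in G}\sigma_b(u)$. By (1), the reachable positions are then exactly those up to
$$H(u):=\frac{P+\alpha u+\max_{b\in G}\sigma_b(u)}{1-\alpha}.$$

The next lemma says that overtaking requires no updates.

**Lemma 2.** *Let $J$ be the set of tracks that are active at $u_0$ and do not end there, and let $G$ be complete for $J$ at $u_0$. Suppose that during $(u_0,u_1)$ no track starts or ends, and every track outside $J$ that is present stays strictly above $H$. Then $G$ is complete for $J$ throughout $[u_0,u_1]$.*

When a track ends or becomes active, only one interval of levels needs repair. For a complete $G$ at delay $u$ and a position $z\le H(u)$, put
$$f_z=D(u,z),\qquad s_z=z-f_z,\qquad f'_z=\min\big(\{c_b:b\in G,\ \sigma_b(u)>s_z\}\cup\{H(u)-s_z\}\big),$$
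and let $I_z=[f_z,f'_z]$.

**Lemma 3.** *Let $G$ be complete for $J$ at $u$. Let the finite set $Z\subseteq[0,H(u)]$ contain the position of every active track that lies outside $J$ or ends at $u$.*

*(a) For $z\in Z$ we have $f_z\le f'_z$. The exact labels with level in $(f_z,f'_z)$ are precisely the pairs $(j,\,y_j(u)-s_z)$ with $j$ present at $u$ and level in that interval.*

*(b) Let $G'$ be a finite set of labels. Suppose it contains every member of $G$ with level outside $\bigcup_z I_z$ and every exact label with level inside it. After the labels on tracks ending at $u$ are dropped, $G'$ is complete for the active tracks that do not end at $u$.*

### 5.2 BlockHitching Algorithm

One repair may involve $\Theta(n)$ labels, but it has a description of constant size. We store $G$ as a list of *blocks* of two kinds. Each block is defined at some delay $u_0$ and uses tracks present at $u_0$.

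- A *flat* has range $\{c\}$ and contains all labels of level $c$ at $u_0$. By (C1), its tracks are those with
$$y_j(u_0)\le X(c):=\min\big\{H(u_0),\ c+\max\{\sigma_b(u_0):b\in G,\ c_b\le c\}\big\}.$$
- A *fan* has a saving $s$ and an open interval as its range. It contains the labels $(j,\,y_j(u_0)-s)$ whose level lies in the range.

Members are dropped when their tracks end. The ranges are disjoint, and the list is sorted by range. Let $T_B(u)$ be the largest saving in block $B$, and call the members attaining it *top* members. We maintain the following order condition.

- (O) Blocks are nonempty, and $T_A\le T_B$ whenever $A$ precedes $B$.

**Snapshots and alarms.** When a block $B$ is created or its predecessor $A$ changes, we take a *snapshot* $B^*$.

- For a fan, $B^*$ consists of one steepest member.
- For a flat, $B^*$ consists of the members whose current saving is at least $T_A$, or of all members if $B$ is first in the list.

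A snapshot is not updated when tracks end. Put $T_B^*(u)=\max_{b\in B^*}\sigma_b(u)$, with savings extended linearly. The *alarm* of consecutive blocks $(A,B)$ is the infimum of the future delays at which $T_A^*>T_B^*$.

**The algorithm.** BlockHitching starts with the flat of level $0$, which is complete for the tracks through $(0,0)$ because $D(0,x)=x$. It stops at delay $0$, at the delays of track endpoints, at alarms, and at *contacts*, where $H$ meets a track that was above it. At a stop $u$ it does the following.

1. If $H(u)\ge a$, output $a+u$.
2. Unless the stop is only an alarm, perform a *repair*.
   - Let $Z$ consist of $H(u)$ and all positions at most $H(u)$ of track endpoints at delay $u$. Compute $f_z,s_z,f'_z,X(f_z),X(f'_z)$ for all $z\in Z$.
   - For each $z$ in turn, cut $I_z$ out of all ranges. The at most two remainders of cut fans count as new blocks. Insert the flats at $f_z$ and $f'_z$, and the fan with saving $s_z$ and range $(f_z,f'_z)$. If $f_z=f'_z$, insert just one flat.
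   - Drop the labels on ending tracks and delete empty blocks. While some block has a smaller $T$ than its predecessor, delete it.
3. While the alarm of some pair $(A,B)$ is due, delete $B$.
4. Compute the next contact, using the last block's snapshot for $H$.

The affected snapshots and alarms are recomputed after Step 2 and after each deletion in Step 3.

**Lemma 4.** *Except in the middle of a repair, $G$ is complete and (O) holds. Moreover, every block satisfies $T_B=T_B^*$, and only current members of $B$ attain $T_B^*$.*

Each block is a simple geometric range in the space of lines, so all steps reduce to range counting.

**Theorem 4.** *For partial rides on trucks slower than the UAV, and any $P\ge0$ and $\alpha\in(0,1)$, BlockHitching computes OPT in $O(n^{4/3}\,\mathrm{polylog}\,n)$ expected time on a real RAM. With $k$ distinct truck speeds, it can also be implemented in $O(kn\,\mathrm{polylog}\,n)$ expected time.*

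## 6 Concluding Remarks

The quadratic offline bound of [1] improves to $O(n\log n)$. Algebraic computation trees cannot do better, even if they only have to beat the guarantee of never hitching by a fixed margin. With partial rides on slower trucks, the same holds with exponent $4/3$, conditionally on the integer Hopcroft hypothesis. The hard instances need many distinct speeds, although these may be arbitrarily close together. Finite batteries and trucks that charge the UAV are not covered by our algorithms.

## References

1. Li, S., Li, M., Duan, L., Lee, V.C.S.: Online ride-hitching in UAV travelling. COCOON 2021, 565–576. Numbering follows arXiv:2108.09606.
2. Li, S., Li, M., Duan, L., Lee, V.C.S.: Efficient algorithms for ride-hitching in UAV travelling. Theoretical Computer Science (2022), doi:10.1016/j.tcs.2022.06.035.
3. Ruan, L., Duan, L., Huang, J.: Optimal UAV hitching on ground vehicles. arXiv:2108.10572.
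4. Eppstein, D., Galil, Z., Giancarlo, R., Italiano, G.F.: Sparse dynamic programming I: linear cost functions. J. ACM 39 (1992).
5. Ben-Or, M.: Lower bounds for algebraic computation trees. STOC 1983.
6. Chan, T.M., Zheng, D.W.: Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. SODA 2022, 190–210.
7. Erickson, J.: New lower bounds for Hopcroft's problem. Discrete Comput. Geom. 16 (1996).
8. Erickson, J.: On the relative complexities of some geometric problems. CCCG 1995.
9. Matoušek, J.: Range searching with efficient hierarchical cuttings. Discrete Comput. Geom. 10 (1993).
10. Boneh, I., Golan, S., Mozes, S., Weimann, O.: Near-optimal dynamic time warping on run-length encoded strings. arXiv:2302.06252.
11. Basch, J., Guibas, L.J., Hershberger, J.: Data structures for mobile data. J. Algorithms 31 (1999).
12. Chan, T.M.: Geometric applications of a randomized optimization technique. Discrete Comput. Geom. 22 (1999).

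## A Proofs of Proposition 1 and Lemma 1

*Proposition 1.* A feasible itinerary arriving at time $T$ has $\lambda\le\alpha T$. Hence
$$a\le\lambda+v(T-\lambda)\le(\alpha+v-\alpha v)T=\alpha\rho T.\qquad∎$$

*Lemma 1.* Replace the trajectory by its running maximum. Wherever the maximum increases, it follows a forward flight or a part of a ride of the original itinerary. Elsewhere it waits. The new itinerary has flown no more at any time and reaches $a$ no later. ∎

## B Proof of Theorem 1

We treat the terms of (2) with $d_j\le o_i$. A mirror-image structure handles the others in the same sweep. Define
$$Q_t(x)=\min\{f_j-d_j : d_j\le x\le d_j+t-\bar t_j\},$$
with $\min\varnothing=\infty$. The best term with $d_j\le o_i$ equals $Q_{t_i}(o_i)+o_i$.

The function $Q_t$ is a step function that takes the lower value at each jump. If no truck arrives in $(t,t+\eta]$, then
$$Q_{t+\eta}(x)=\min_{x-\eta\le y\le x}Q_t(y).$$
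So upward jumps move right at unit speed and downward jumps stay fixed. When two jumps collide, the step between them vanishes and they are replaced by at most one jump.

At time $\bar t_j$ the value $f_j$ is already known. The arrival of truck $j$ can lower $Q_t$ only at the point $d_j$, which adds at most two jumps. There are therefore $O(n)$ insertions and collisions in total.

Keep the jumps in a balanced search tree and the collision times of neighbouring jumps in a priority queue. At equal times, process collisions first, then arrivals, then departures. Each event takes $O(\log n)$ time. Storing the minimizing index with each step also yields an optimal itinerary. ∎

## C Proof of Theorem 2

Ben-Or [5] proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^m$ with $c$ connected components has depth $\Omega(\log c-m)$.

Let $K=m+1$, $\gamma=\alpha/(v(1-\alpha))$ and $a=(1+\gamma)(K+\ell)$, where $\ell$ is so large that $\rho(1-K/a)>r$. Given $z\in(0,K)^m$, create $n=2m+1$ trucks of speed $v$:

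- for $i=1,\dots,m$, a truck from $0$ to $z_i$ that departs at time $0$;
- for $k=1,\dots,m$, a truck from $k$ to $K$ that departs at time $k/v$;
- a final truck with trip length $\ell$ that departs from $K+\gamma K$ at time $t^*=K/v+\gamma K$.

This list is sorted as claimed, and $\alpha t^*=\gamma K$.

**Case 1.** Some $z_i$ is an integer. The UAV rides to $z_i$ and then to $K$, flies $\gamma K$, takes the final truck, and flies $\gamma\ell$. Both flights end with an exactly empty battery. It arrives at time $(K+\ell)(1/v+\gamma)=a/(\alpha\rho)$.

**Case 2.** No $z_i$ is an integer. To board the final truck, the UAV must spend its whole budget $\alpha t^*=\gamma K$ on crossing $[K,K+\gamma K]$. It must therefore reach $K$ without flying. But its first ride ends at some $z_i$, where no truck starts. So the final truck cannot be boarded, and
$$\mathrm{OPT}\ge\frac{a-K}{\alpha}>\frac{ra}{\alpha\rho}.$$

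An $r$-approximation and $O(m)$ further operations thus decide membership in $((0,K)\setminus\mathbb Z)^m$. This set has $K^m$ components, so the depth is $\Omega(m\log m)$. For even $n$, duplicate one truck. ∎

## D Proof of Theorem 3

**Coordinates.** Let $g=v/(1-v)$, and use coordinates $(w,x)$ with $w=gu-x$. Waiting increases $w$, and flying a distance $\lambda$ decreases it by $\lambda$. A segment with $dw/dx=\kappa\ge0$ is a truck of slope $g/(1+\kappa)$ in the $(u,x)$-plane, so $\kappa=0$ means speed $v$. Fix a rational $\kappa_0\in(0,1]$ such that every $\kappa\in[0,\kappa_0]$ gives a speed in $[v',v]$.

Write the input points as $(p_k,q_k)$. After the shear $(p,q)\mapsto(p-(M+1)q,\,q)$, no input line is vertical. Replacing $M$ by $M(M+2)$, we may assume that each line has the form $q=\mu_jp+\nu_j$ with $|\mu_j|,|\nu_j|\le M$, and that
$$|q_k-\mu_jp_k-\nu_j|\ge1/M\quad\text{unless point $k$ lies on line $j$.}\tag{4}$$

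Put
$$W=8M^2,\quad K=\lceil4M/\kappa_0\rceil,\quad L=W+2KM+2,\quad\delta=\frac1{4M},\quad w_0=\lceil gW/\alpha\rceil+2W,$$
and apply the affine map
$$w=w_0+W/2+q+3Mp,\qquad x=W+K(p+M).$$

The points become $(w_k,x_k)$, where the $w_k$ are distinct integers in $[w_0,w_0+W]$ and $x_k\in[W,L-2]$. Line $j$ becomes $w=\ell_j(x)$, with slope $(\mu_j+3M)/K\in(0,\kappa_0]$. The left side of (4) equals $|w_k-\ell_j(x_k)|$.

**First part.** For each line $j$, create a truck along $\ell_j$ for $W\le x\le L-1$. For each point $k$, put $o_k=(w_0+W-w_k)/2\in[0,W/2]$ and create lane $k$, which consists of:

- a *lower truck* along $w=w_k$, from $x=o_k$ to $x=x_k$;
- an *upper truck* along $w=w_k+\delta$, from $x=x_k+\delta$ to $x=o_k+L$.

All these trucks lie in $0\le x\le L+W/2$. They satisfy $w\ge w_0-2W$, so their delays are at least $W/\alpha$.

*Claim 1. If point $k$ lies on line $j$, some feasible itinerary rides a distance $L$.*

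The UAV waits at the origin and then flies to the start of lower truck $k$. This is feasible because $o_k\le W\le\alpha u$. It rides to $(w_k,x_k)$ and then rides truck $j$ up to $x_k+\delta$, where $w\le w_k+\delta$. It waits for upper truck $k$ and rides it to its end.

*Claim 2. If a forward itinerary rides a distance $R>L-\delta$ on these trucks, some point lies on some line.*

Its first ride begins below $W/2+\delta<W$, and hence on a lower truck, say of lane $k$. Its last ride ends above $L-1$, and hence on an upper truck, say of lane $l$. Let $\lambda'$ be the distance flown between these two rides. Only flights decrease $w$, so
$$\lambda'\ge w_k-w_l-\delta,\qquad R\le(o_l+L)-o_k-\lambda'=L+\frac{w_k-w_l}{2}-\lambda'.$$

If $w_l\ge w_k+1$, then $R\le L-\frac12$. If $w_l\le w_k-1$, then $R\le L-\frac12+\delta\le L-\delta$. Therefore $l=k$ and $\lambda'<\delta$. It follows that $w_k-\delta<w<w_k+2\delta$ from the first ride to the last, which excludes all other lanes.

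Since $\lambda'<\delta$, the UAV rides through some $x\in(x_k,x_k+\delta)$. Lane $k$ has no truck there, so it rides a line truck $j$ with $|\ell_j(x)-w_k|<2\delta$. Then $|\ell_j(x_k)-w_k|<3\delta<1/M$, and (4) gives an incidence.

**Second part.** Return to $(u,x)$-coordinates. Let $u_0=O(M^2)$ be an integer exceeding all delays used so far, and define
$$h(u)=\frac{\alpha u+L+g(u-u_0)}{1-\alpha},\qquad u_{i+1}=u_i+\frac{\delta+g(u_i-u_0)}{\alpha}.$$
For $0\le i<m$, add a truck of speed $v$ that starts at $(u_i,h(u_i))$ and ends at delay $u_{i+1}$. Set $a=h(u_m)$ and $\theta=a+u_m$. The number $m$ is chosen below.

**Case 1.** There is an incidence. The UAV follows Claim 1 and waits until delay $u_0$. Inductively, at delay $u_i$ it has ridden $L+g(u_i-u_0)$. By (1) it can fly to $h(u_i)$ and, if $i<m$, take new truck $i$. Hence $\mathrm{OPT}\le\theta$.

**Case 2.** There is no incidence. Suppose a feasible itinerary rides a new truck. Let its first such ride begin on truck $i$, at a delay $u<u_{i+1}$. By Claim 2 and (1), its position is then at most
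$$\frac{\alpha u+L-\delta}{1-\alpha}<\frac{\alpha u_{i+1}+L-\delta}{1-\alpha}=h(u_i).$$
This is below the truck's origin, a contradiction. So the UAV flies at least $a-L$, and $\mathrm{OPT}\ge(a-L)/\alpha$.

Finally, as $u_m/(L+u_0)\to\infty$,
$$\frac{a-L}{\alpha\theta}\longrightarrow\frac{\alpha+g}{\alpha(1+g)}=\rho.$$
We have $u_m-u_0=(\delta/g)\big((1+g/\alpha)^m-1\big)$. So some $m=O(\log M)$ makes this ratio exceed $r$ and also gives $a\ge L+W/2$, which places every truck in $[0,a]$. All numbers have $O(\log M)$ bits. ∎

## E Proofs of Lemmas 2 and 3

We use four facts about labels.

- (L1) If $c_b<c_e$ and $\sigma_b>\sigma_e$, then $e$ is inexact, because $D(u,y_e)\le\max\{c_b,\,y_e-\sigma_b\}<c_e$.
- (L2) An inexact label stays inexact, because the UAV can stay on its track.
- (L3) Only exact labels dominate exact labels. Otherwise, lower the level of the dominating label and apply (L1).
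- (L4) If $b$ dominates $e$, then $\varphi_b\le\varphi_e$. Every label is dominated by the exact label of its own track. So a subset of a complete set is complete if it satisfies (C2). In particular, inexact labels may be discarded.

*Proof of Lemma 2.* Let $D_G=\min_{b\in G}\varphi_b$. Then $D\le D_G$ on $[u_0,u_1]$.

Fix $i\in J$. The function $u\mapsto\varphi_b(u,y_i(u))$ is nonincreasing if $g_b\ge g_i$, and nondecreasing otherwise. By (C2), the minimum over $b$ at $u_0$ is attained by a label of the first kind. Hence $D_G(u,y_i(u))$ is nonincreasing and is always attained by a label with $g_b\ge g_i$.

Now follow any itinerary from the definition of $D$. When it leaves delay $u_0$, it satisfies $\lambda\ge D_G$ by (C1). Waits and flights preserve this inequality, and so do rides on $J$, as just shown.

While the inequality holds, $R\le\max_b\sigma_b$. By (1), each ride therefore begins at a position at most $H$. Its track belongs to $J$: by the definition of $J$ if the ride begins at delay $u_0$, and by hypothesis if it begins later. So $\lambda\ge D_G$ holds throughout, which proves (C1).

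A label that attains $D(u,y_i(u))$ and has $g_b\ge g_i$ dominates the exact label of $i$. This proves (C2). ∎

*Proof of Lemma 3.* (a) We have $f_z=z-s_z\le H(u)-s_z$. If $\sigma_b>s_z$, then $z-\sigma_b<f_z\le\varphi_b(u,z)$, so $f_z\le c_b$. Thus $f_z\le f'_z$.

Let $z\le x\le s_z+f'_z$. Such an $x$ is reachable, since $f'_z\le H(u)-s_z$. By (3), $D(u,x)\le x-s_z$. Every $b\in G$ has $\sigma_b\le s_z$ or $c_b\ge f'_z$, and in either case $\varphi_b(u,x)\ge x-s_z$. So $D(u,x)=x-s_z$ on this interval of positions. By monotonicity, no other position has $D$-value in $(f_z,f'_z)$.

(b) Note that $G'$ contains all exact members of $G$. Let $e$ be the exact label of an active track that does not end at $u$. If the track is outside $J$, then $c_e=f_z$ for some $z\in Z$, so $e\in G'$.

Otherwise $e$ is dominated by some $b\in G$. By (L3), $b$ is exact and so belongs to $G'$. It remains to treat the case in which the track of $b$ ends at $u$, at a position $z\in Z$. Then $c_e\ge f_z$ and $\sigma_e\le s_z$.

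By (L1), $c_e\le c_{b'}$ for every $b'\in G$ with $\sigma_{b'}>s_z$. By (3), $c_e\le D(u,H(u))\le H(u)-s_z$. So $c_e\in I_z$, and $e$ itself belongs to $G'$. This proves (C2).

For (C1), let $b\in G$. Some continuing track has the same position as $b$: either its own track or the ray starting at its end. The exact label $e$ of that track has $\varphi_e(u,\cdot)\le\varphi_b(u,\cdot)$, and by (C2) a surviving label dominates $e$. ∎

## F Proof of Lemma 4

We use induction over the stops, together with two observations.

*Top members are exact.* Suppose (C1) holds, and (O) holds for the blocks up to $B$. Let $b$ be a top member of $B$. Every $b'\in G$ has $c_{b'}\ge c_b$ or $\sigma_{b'}\le\sigma_b$. In either case $\varphi_{b'}(u,y_b)\ge c_b$.

*A block that survives a repair loses only inexact members.* An exact label on an ending track has level $f_z$ for some $z\in Z$, so its block is cut. A surviving block therefore never loses a top member, and $T_B$ is convex over the lifetime of $B$.

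**Between stops.** Consider the interval up to the next scheduled stop or the first true contact, whichever comes first. On it, $G$ is complete by Lemma 2. We prove the remaining claims by induction along the list. Let $B$ have predecessor $A$. No alarm has passed, so $T_A=T_A^*\le T_B^*$.

*Case 1: $B$ is a fan.* All its savings were equal at the defining delay, so its steepest member stays on top. That member has not been dropped. Hence $T_B=T_B^*\ge T_A$.

*Case 2: $B$ is a flat.* Suppose some $b\in B^*$ was dropped at delay $u_1$. It was inexact then, so by (C1) some member of $G$ had smaller level and larger saving. By (O), $T_A(u_1)>\sigma_b(u_1)$. When the snapshot was taken we had $T_A\le\sigma_b$. By convexity, $T_A>\sigma_b$ from $u_1$ on.

So only current members attain $T_B^*$, and $T_A\le T_B^*\le T_B$. A top member of $B$ is therefore exact. By (L2) it was exact when the snapshot was taken, and by (L1) it belongs to $B^*$. Hence $T_B=T_B^*$.

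If $B$ is first in the list, the argument for a fan is the same. If it is a first flat, all its members are exact by (C1), so none has been dropped since its snapshot.

Thus the last block's snapshot gives $H$ on the whole interval, and no true contact precedes the scheduled one.

**At a repair.** A newly active track either starts at $u$ or, by continuity of $H$, has position $H(u)$. So $Z$ is as required in Lemma 3. By part (a), the blocks inserted for $z$ consist of labels and include every exact label with level in $I_z$. Processing a later $z$ preserves this property. Part (b) now gives completeness.

A block with smaller $T$ than its predecessor has only inexact members, by (L1). Deleting such blocks preserves completeness, by (L4), and restores (O). New snapshots contain a top member. Retained snapshots have lost only members that were not on top.

**At an alarm of $(A,B)$.** Let $u_B$ be the delay at which $B^*$ was taken. Then
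$$\sigma_e(u_B)\le T_A(u_B)\le\sigma_b(u_B)\qquad\text{for all }e\in A^*,\ b\in B^*.\tag{5}$$
If $A^*$ was taken no later than $u_B$, the first inequality follows from $T_A^*=T_A$. Otherwise it holds because $e$ was already a member of $A$ at $u_B$.

Some $e\in A^*$ exceeds all of $B^*$ at delays arbitrarily close above the alarm. By (5), $e$ is steeper than every member of $B^*$. At the alarm, $\sigma_e\ge T_B\ge T_A=T_A^*$, so $e$ is a current member of $A$.

The label $e$ dominates every exact member of $B$. For a flat, these all lie in $B^*$. For a fan, the member of $B^*$ has both the largest saving and the largest slope. So deleting $B$ preserves (C2), and hence completeness by (L4). It also preserves (O). ∎

## G Proof of Theorem 4

By Lemma 4, $H(u)$ is always the furthest reachable position. The first delay with $H(u)\ge a$ is either $0$ or a contact with the ray from $(0,a)$. So the output is OPT.

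**Number of operations.** There are $O(N)$ endpoints and at most $N$ contacts, so the sets $Z$ have total size $O(N)$. Each $z$ creates at most five blocks, and each alarm that fires deletes one. Hence there are $O(N)$ stops, changes to the list, snapshots and alarm computations. We keep the list in a balanced tree and the stops in a priority queue.

**Sampling.** Represent track $j$ by the point $(g_j,y_j(0))$. Within a block, the level, the slope and the saving at a given delay are affine functions of this point. Every block and snapshot is therefore a single label or a *query set*. By this we mean a set of tracks given by bounds on their start and end delays and by $O(1)$ linear inequalities. The tracks currently above $H$ also form a query set.

By Matoušek [9], $m$ weighted points in the plane can be preprocessed in $O(m^{4/3}\,\mathrm{polylog}\,m)$ time so that the total weight in a query triangle is found in $O(m^{1/3}\,\mathrm{polylog}\,m)$ time. We build this structure for each canonical set of a three-level range tree on start delay, end delay and track index. These sets have total size $O(N\log^3N)$, so preprocessing takes $O(N^{4/3}\,\mathrm{polylog}\,N)$ time.

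Inside a bounding box, a region given by $O(1)$ strict or weak linear inequalities is a signed combination of $O(1)$ closed, possibly degenerate, triangles. So we can count any query set. By binary search on the index, we can also draw a uniformly random member, in $O(N^{1/3}\,\mathrm{polylog}\,N)$ time.

To optimize over a query set, draw a member, restrict to the strictly better members, and repeat. This takes $O(\log N)$ draws in expectation. It applies whenever "strictly better than a given value" is expressed by $O(1)$ linear inequalities. That covers the level, the slope, the saving, and the minimization of $\varphi_b(u,z)$.

**Values needed in a repair.** By (O), each value takes $O(\log N)$ optimizations.

- For $f'_z$, binary search for the first block with $T_B>s_z$. In it, minimize the level subject to $\sigma_b>s_z$.
- For $X(c)$, only two blocks matter: the one whose range contains $c$, and the last one whose range lies below $c$.
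- For $D(u,z)$, note that the positions of top members increase along the list. Binary search gives consecutive blocks $A,B$ with top members $e,b$ such that $y_e<z\le y_b$; at the ends of the list one block is absent. Labels before $A$ have $\varphi(u,z)\ge z-T_A=\varphi_e(u,z)$. Labels after $B$ have $\varphi(u,z)\ge c_b=\varphi_b(u,z)$. So it suffices to minimize over $A$ and $B$.

**Alarms and contacts.** In both cases we have two families $\mathcal E,\mathcal F$ of linear functions. At some known delay $u_0$, every member of $\mathcal E$ is at most every member of $\mathcal F$. We seek
$$\inf\{t\ge u_0:\max_{e\in\mathcal E}e(t)>\Psi(t)\}.$$

For an alarm, the families are the savings in $A^*$ and in $B^*$, and $\Psi=\max\mathcal F$. The initial inequality is (5).

For a contact, $\mathcal E$ comes from the last block's snapshot and $\Psi=\min\mathcal F$. Here $\mathcal F$ consists of the functions $(1-\alpha)y_j(t)-P-\alpha t$ for the tracks currently above $H$. The initial inequality is strict, so the infimum is the first delay of equality.

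For each $e\in\mathcal E$, the set $\{t\ge u_0:e(t)>\Psi(t)\}$ is empty or a half-line $(\tau(e),\infty)$. It is nonempty exactly when $e$ is steeper than all members of $\mathcal F$ (for an alarm) or than some member (for a contact). After one optimization over $\mathcal F$, this is a linear condition on $e$.

The value $\tau(e)$ is the latest (for an alarm) or earliest (for a contact) crossing of $e$ with a less steep member of $\mathcal F$. Comparing such a crossing with a given $t$ is a linear condition on that member. So one optimization computes $\tau(e)$.

Finally, for $t\ge u_0$ we have $\tau(e)<t$ exactly when $e(t)>\Psi(t)$. This is linear in $e$ once $\Psi(t)$ is known. So $\min_e\tau(e)$ is found with $O(\log^2N)$ expected draws.

**Total.** The algorithm makes $O(N\log^2N)$ draws in expectation, which gives the first bound. With $k$ distinct speeds, the points $(g_j,y_j(0))$ lie on at most $k+1$ vertical lines. After sorting, a triangle can then be counted with $O(k)$ binary searches, which gives the second bound. ∎
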